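# Some elliptic problems with analytic solutions and deep tanh networks: Sharp Gauss quadrature threshold and error exponents

Claude

*Autonomous unpublished manuscript*

**MSC:** 65N15, 65D32, 68T07, 30C85

**Keywords:** Neural network, Elliptic PDE, Gauss quadrature, Lower bounds, Runge phenomenon

## Abstract

A self-adjoint elliptic Dirichlet problem on the unit cube can be approximated by minimizing over neural networks a Ritz energy evaluated with a composite Gauss rule, with penalties on the boundary values and on parameters larger than $B$. We determine how many Gauss points this requires for tanh networks with $k\ge3$ hidden layers of width $W\to\infty$. We assume that the coefficients and the solution are analytic up to the boundary, that the normal derivative of the solution is not identically zero, and that the penalty parameter is a fixed power $p\ge1$ of the mesh size. Take $n\sim\kappa B^kW^{k-1}\log W$ points per direction, with $0<\kappa<\infty$. The $H^1$ error of every global minimizer tends to zero if $\kappa>\kappa_*$ and to infinity if $\kappa<\kappa_*$, where

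$$\kappa_*=\frac{(3k+1)^2}{4\pi^2(k-1)} .$$

This constant does not depend on the dimension, the operator or the order of the Gauss rule. In an explicit range of $\kappa$ we also obtain the exact exponent of the error. Just below the threshold, the minimizers still converge in $L^2$ and the loss converges to the exact energy.

## 1. Introduction

The deep Ritz method [2] minimizes the energy of an elliptic problem over a set of neural networks (NNs). Pousin [1] studies a fully discrete version. The Dirichlet condition and a bound $B$ on the parameters are imposed by penalties of strength $1/\eta$, and the integrals are replaced by a tensorized Gauss rule with mesh size $\mu$. For a minimizer $\underline u$, Theorem 6 of [1] gives an estimate of the form

$$|||\underline u-u|||_\eta^2\le C(\epsilon^2+\eta)+\mu\,C_W. \tag{1}$$

Here $|||\cdot|||_\eta$ is the penalized energy norm and $\epsilon$ is the approximation error. The factor $C_W$ involves Lipschitz norms of the integrands, and so depends on the unknown minimizer. For $k$ hidden layers of width $W$, the direct a priori bound for the interior integrand has order $W^{3k-1}$. With that bound, (1) says nothing until the number $n$ of points per direction exceeds $W^{3k-1}$. This paper asks how far that requirement can be lowered, and what the best $C_W$ is.

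Other convergence results treat exact integration [3], give sufficient sample sizes for Monte Carlo integration [4,5], or concern a finite element interpolant of the network [6,7]. On the negative side, Rivera, Taylor, Omella and Pardo [8] observed numerically that a trained network can rise steeply next to the Dirichlet boundary while its gradient almost vanishes at the nearby Gauss points. Langer [9] proved that, for unrestricted networks, minimizers are not unique and can be arbitrarily far from the solution. He also gave a ReLU example that hides its slope between the last node and the boundary. These two works are the closest to ours. They do not locate a transition between convergence and divergence, and we know of no matching upper and lower bounds for the scheme of [1].

We prove such bounds for $k\ge3$, for analytic coefficients and analytic solutions with nonzero normal derivative, and for $\eta=\mu^p$, $p\ge1$. The transition occurs at

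$$n=\frac{(3k+1)^2}{4\pi^2(k-1)}\,B^kW^{k-1}\log W .$$

More precisely, let $n\sim\kappa B^kW^{k-1}\log W$ and let $\gamma\in(0,k)$ solve $\pi^2\kappa\gamma=(k-\gamma)^2$. In the range given in Theorem 9(b), every global minimizer satisfies

$$\|\underline u-u\|_{H^1}^2=\mu\,W^{4\gamma+o(1)} .$$

The lower bound holds for each fixed solution, although that solution can be approximated faster than any power of $W$.

The cause is a Runge phenomenon at the boundary. For polynomials bounded at equispaced points it was quantified by Coppersmith and Rivlin [10]; see [11,12] for consequences and variants. We need the exact exponent for functions that are bounded in a strip. We obtain it from a constrained equilibrium measure, an idea due to Rakhmanov [13] and developed for rational functions in [14]. Writing such a measure as an integral of unconstrained ones follows [14,15]. Our network construction uses finite differences of the activation, as in [16], and repeated identical layers to create steep functions, as in [17].

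Section 2 establishes the properties of NNs that we need. Section 3 applies them to the elliptic problem and proves the main theorem. The two longer proofs are given in Annexes A and B.

## 2. Neural networks

Let $\Omega=(0,1)^d$ with $d\ge1$, and fix $k\ge3$ and $B>0$. A NN with $k$ hidden layers of width $W$ realizes the function

$$v_\theta=\omega_{k+1}h_k+b_{k+1},\qquad h_j=\tanh(\omega_jh_{j-1}+b_j)\in\mathbb R^W,\qquad h_0=x,$$

where $\theta$ collects all weights and biases. The components of $\omega_jh_{j-1}+b_j$ are the *preactivations* of layer $j$. Put

$$\ell=\log W,\qquad \Lambda=B^kW^{k-1},\qquad \Lambda'=(1+1/\ell)\Lambda,\qquad \rho=\ell^2/\Lambda .$$

Let $\mathcal C$ be the set of realizations with all $|\theta_i|\le B$. Let $\mathcal C'$ be the larger set with all $|\theta_i|\le B'=B(1+\ell^{-2})$.

Throughout, $W$ is large, and $c,C$ are positive constants independent of $W$. We write $X\lesssim Y$ if, for every $\varepsilon>0$, we have $X\le W^\varepsilon Y$ for large $W$, uniformly in the functions and points under consideration. A quantity is *negligible* if it is $O(W^{-K})$ for every $K$.

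**Lemma 1.** *Let $v\in\mathcal C'$.*

*(i) The function $v$ is holomorphic near the tube $\sum_i|\operatorname{Im}x_i|\le\pi/(2\Lambda')$, and $|v|+|\nabla v|\le C\ell^2W^k$ in that tube.*

*(ii) Fix $R\ge1$, and restrict $v$ to a line parallel to an axis, with coordinate $s$. There is a set $S\subset[0,1]$, covered by $C_R$ intervals of length $W/\Lambda$, with the following property. For $s_0\in[0,1]\setminus S$, the restriction is holomorphic and satisfies $|v|+|v'|\le CW^k$ on the disc $|s-s_0|\le R/\Lambda$.*

**Proof.** (i) If $|\operatorname{Im}z|\le y<\pi/2$, then $|\operatorname{Im}\tanh z|\le\tan y$, $|\tanh z|\le1/\cos y$ and $|\tanh'z|\le1/\cos^2y$. The largest imaginary part $y_j$ of a preactivation of layer $j$, in absolute value, satisfies

$$y_1\le B'\pi/(2\Lambda'),\qquad y_{j+1}\le B'W\tan y_j .$$

Hence $y_j=O(1/W)$ for $j<k$, and

$$y_k\le\frac\pi2\,\frac{1+O(\ell^{-2})}{1+1/\ell}\le\frac\pi2-\frac1\ell .$$

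The chain rule gives the bounds.

(ii) Put $\Lambda_j=(B')^jW^{j-1}$. A preactivation $z$ of layer $j+1$ satisfies $|z'|\le\Lambda_{j+1}$ on the real line. By the recursion above, it is holomorphic with $|z'|\le C\Lambda_{j+1}$ for $|\operatorname{Im}s|\le c/\Lambda_j$. Thus $|z''|\le C\Lambda_j\Lambda_{j+1}$ on the strip of half that width. Let $\varepsilon=1/(4R)$ and

$$S_j=\Big\{s\in[0,1]:\ \sum_{i=1}^W|h_{j,i}'(s)|\ge\varepsilon W\Lambda_j\Big\}.$$

Outside $S_j$ we have $|z'|<\varepsilon\Lambda_{j+1}$ for all preactivations of layer $j+1$. In particular $S_{j+1}\subset S_j$.

We claim that $S_j$ is covered by $C_R$ intervals of length $1/\Lambda_j$. This is clear for $j=1$. Assume it for $j$. For a neuron $h=\tanh z$ of layer $j+1$, let

$$V=\{s\in S_j:\ |h'(s)|\ge\varepsilon\Lambda_{j+1}/2\}.$$

At $s\in V$ we have $|z'|\ge\varepsilon\Lambda_{j+1}/2$ and $|z|\le C_R$. By the bound on $z''$, there is a real zero of $z$ within $C_R/\Lambda_{j+1}$ of $s$. Jensen's formula for $z'$ at $s$, followed by Rolle's theorem, shows that $z$ has at most $C_R$ real zeros within $c/(2\Lambda_j)$ of $s$. By the induction hypothesis, $V$ therefore meets at most $C_R$ of the intervals $[i,i+1]/\Lambda_{j+1}$.

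Each point of $S_{j+1}$ belongs to the set $V$ of at least $\varepsilon W/2$ neurons. Double counting proves the claim for $j+1$.

Take $S=S_{k-1}$. For $s_0\notin S$, each preactivation of layer $k$ satisfies

$$|z(s)-z(s_0)|\le\varepsilon R\Lambda_k/\Lambda+CR^2/W\le1/2$$

on the stated disc. This gives (ii). ∎

### 2.1. Gauss points

Fix $q\ge1$. Divide $[0,1]$ into subintervals of length $\mu$, and let $Q_1$ be the composite $q$-point Gauss rule. It has $n=q/\mu$ nodes. We assume from now on that

$$\frac{n}{\Lambda\log W}\longrightarrow\kappa\in(0,\infty). \tag{2}$$

Thus $\mu=W^{-(k-1)+o(1)}$ and $\rho/\mu=O(\ell^3)$. Write $\operatorname{Err}f=Q_1f-\int_0^1f$.

**Lemma 2.** *Let $\{0,1\}\subset S\subset[0,1]$ and $c\le r\Lambda\le C$. Suppose that $f\in C[0,1]$ extends holomorphically, with $|f|\le A$, to the disc of radius $r$ about each point of $[0,1]\setminus S$. Then*

$$|\operatorname{Err}f|\le2\mu\sum_{\operatorname{dist}(I,S)\le\rho}\max_I|f|+C\ell Ae^{-2\pi r/\mu},$$

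*where $I$ runs over the closed subintervals of the mesh.*

**Proof.** Let $m=\lfloor2\pi r/\mu\rfloor$, which has order $\ell$. We use the classical cutoff of [18, Section 1.4]. Convolve the indicator of $\{s\in[0,1]:\operatorname{dist}(s,S)\ge\rho/2\}$ with $m+1$ centred uniform densities, each supported on an interval of length $\rho/(2m+2)$. The result $\phi$ takes values in $[0,1]$, vanishes near $S$, and equals one at the points of $[0,1]$ at distance at least $\rho$ from $S$. It satisfies $|\phi^{(j)}|\le(Cm/\rho)^j$ for $j\le m$.

Cauchy's estimates and Leibniz's rule give

$$|(\phi f)^{(m)}|\le A\,m!\,r^{-m}e^{Cmr/\rho}\le CA\,m!\,r^{-m}.$$

The rule is $\mu$-periodic, has positive weights and is exact on constants. Poisson summation therefore yields

$$|\operatorname{Err}(\phi f)|\le\sum_{j\ne0}\Big(\frac{\mu}{2\pi|j|}\Big)^m\|(\phi f)^{(m)}\|_\infty\le CA\frac{m!}{m^m}\le C\ell Ae^{-2\pi r/\mu}.$$

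The first term of the statement bounds $\operatorname{Err}((1-\phi)f)$. ∎

The next lemma bounds a function between the nodes. A power of $W$ is lost only near the endpoints.

**Lemma 3.** *Fix $0\le\tau<\pi^2\kappa/2$. Let $f$ be holomorphic near the rectangle $-\rho\le\operatorname{Re}s\le1+\rho$, $|\operatorname{Im}s|\le\pi/(2\Lambda')$, with $|f|\le A$ in that rectangle. For $s\in[0,1]$, let $M(s)$ be the largest of $AW^{-\tau}$ and the values of $|f|$ at the nodes within distance $\rho$ of $s$. Then*

$$|f(s)|\lesssim W^{\tau^2/(\pi^2\kappa)}M(s)\quad\text{on }[0,1],\qquad |f(s)|\lesssim M(s)\quad\text{on }[\rho,1-\rho].$$

**Proof.** See Annex A.

### 2.2. Boundary layers that a NN can realize

Networks can exploit this loss. They can approximate a boundary layer of height one whose discrete energy is much smaller than $1/\mu$.

**Lemma 4.** *Let $0<\gamma\le k/3$ satisfy $\pi^2\kappa\gamma\le(k-\gamma)^2$. There are smooth functions $\chi=\chi_W$ on $[0,1]$ such that*

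$$\chi(0)=1,\qquad Q_1(\chi^2+\chi'^2)\lesssim\mu^{-1}W^{-2\gamma},\qquad Q_1(|\chi|+|\chi'|)\to0, \tag{3}$$

*and the following holds. Fix $\varphi,\psi\in C^\infty(\overline\Omega)$ and $\varepsilon>0$. For $0\le t\le\mu W^{2\gamma-\varepsilon}$, the function*

$$\varphi(x)+t\,\psi(x)\big(1-\chi(x_1)\big)$$

*is at negligible $C^1(\overline\Omega)$ distance from $\mathcal C$. The argument of $\chi$ may be replaced by any $x_i$ or $1-x_i$.*

**Proof.** See Annex B.

## 3. The case of self-adjoint elliptic problems on the cube

Consider the problem

$$-\operatorname{div}(a\nabla u)+a_0u=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{4}$$

where the matrix $a$ is symmetric positive definite and $a_0>0$ on $\overline\Omega$. Let $\mathbf n$ be the outward normal. We make the following assumption.

**(H)** *The functions $a$, $a_0$ and $u$ are real analytic in a neighbourhood of $\overline\Omega$, and $\partial_{\mathbf n}u\not\equiv0$ on $\partial\Omega$. The penalty parameter is $\eta=\mu^p$ with $p\ge1$ fixed.*

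An example is the operator $-\Delta+1$ with $u=\prod_i\sin\pi x_i$.

Let $Q$ be the tensor product of $Q_1$ on $\Omega$, and let $Q_\partial$ be the sum of the tensor rules on the faces. For $d=1$, $Q_\partial f=f(0)+f(1)$. Put

$$\|v\|_G^2=Q(a\nabla v\cdot\nabla v+a_0v^2)+\frac1\eta Q_\partial(v^2),\qquad E(v)=\frac12\|v\|_G^2-Q(gv).$$

Problem (10) of [1] is to minimize, over all parameters $\theta$, the loss

$$J(\theta)=E(v_\theta)+\frac1{4\eta}\sum_i\big((\theta_i^2-B^2)^+\big)^2. \tag{5}$$

**Lemma 5.** *The loss (5) has a global minimizer. The realization $\underline u$ of any global minimizer belongs to $\mathcal C'$.*

**Proof.** Since $\frac12a_0v^2-gv\ge-g^2/(2a_0)$, we have $E\ge-C$. So $J$ is continuous and coercive. At a minimizer $J\le J(0)=0$, whence $\theta_i^2\le B^2+C\sqrt\eta\le(B')^2$. ∎

Let $P=a\nabla u$. By (4), $\operatorname{div}P=a_0u-g$. For smooth $e$ this gives

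$$\begin{aligned}E(u+e)-E(u)&=\tfrac12\|e\|_G^2+Q\big(\operatorname{div}(eP)\big)\\&=\tfrac12\|e\|_G^2+Q_\partial(eP\cdot\mathbf n)+\mathcal R(e).\end{aligned} \tag{6}$$

The remainder $\mathcal R(e)$ is obtained by applying $\operatorname{Err}$ to $\partial_i(eP_i)$ in the variable $x_i$, applying the tensor rule in the other variables, and summing over $i$.

The mesh divides $\overline\Omega$ into closed cells $K$ of side $\mu$. Let $X_j$ be the family of cells for which exactly $j$ of the $d$ defining subintervals are at distance at most $\rho$ from $\{0,1\}$. Its total volume is $\lesssim\mu^j$. With $M_K=\max_K(|e|+|\nabla e|)$, define

$$[e]_j^2=\mu^d\sum_{K\in X_j}M_K^2,\qquad [e]_\partial^2=\sum_{j\ge1}[e]_j^2,\qquad [e]^2=[e]_0^2+[e]_\partial^2 .$$

For $e\in\mathcal C'-u$ we have

$$\|e\|_{H^1}\le[e]\lesssim\|e\|_{H^1}+\text{a negligible term}. \tag{7}$$

Indeed, $\mu\Lambda=O(1/\ell)$. By Lemma 1(i), on each cell $e$ and $\nabla e$ differ negligibly from their Taylor polynomials of degree $\lfloor\ell\rfloor$. A polynomial $f$ of that degree satisfies $\max_Kf^2\le(\ell+1)^{2d}\mu^{-d}\int_Kf^2$, as its Legendre expansion shows.

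**Lemma 6.** *For $e\in\mathcal C'-u$,*

$$|\mathcal R(e)|\lesssim\mu^{1/2}[e]_\partial+(W\mu)^{1/2}[e]_0+\mu, \tag{8}$$

$$|\mathcal R(e)|\lesssim\mu^{1/2}[e]_\partial+W^{k-\pi^2\kappa/q}. \tag{9}$$

**Proof.** The remainder is a weighted sum of errors $\operatorname{Err}$ along $dn^{d-1}$ lines. Each line has weight at most $\mu^{d-1}$, the weights sum to $d$, and each cell is crossed by $dq^{d-1}$ lines.

For (8), apply Lemma 2 on each line with $r=R/\Lambda$, and with the set $S$ of Lemma 1(ii) enlarged by $\{0,1\}$. For a large fixed $R$, the exponential term is at most $\mu$. Mark every cell that occurs in one of the resulting sums. Then

$$|\mathcal R(e)|\le C\mu^d\sum_{K\text{ marked}}M_K+C\mu .$$

Each line marks $\lesssim W$ cells, so the marked cells have total volume $\lesssim W\mu$. Those outside $X_0$ have total volume $\lesssim\mu$. The Cauchy–Schwarz inequality gives (8).

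For (9), use Lemma 1(i), $S=\{0,1\}$ and $r=\pi/(2\Lambda')$. No cell of $X_0$ is marked, and $2\pi r/\mu=(\pi^2\kappa/q+o(1))\ell$. ∎

For the rest of this section, $\gamma=\gamma(\kappa)$ is the unique root in $(0,k)$ of

$$\pi^2\kappa\gamma=(k-\gamma)^2, \tag{10}$$

and $Y=\mu^{1/2}W^\gamma$. The root decreases with $\kappa$. The values $\gamma=k/4$ and $\gamma=(k-1)/4$ correspond respectively to

$$\kappa_0=\frac{9k}{4\pi^2}\qquad\text{and}\qquad\kappa_*=\frac{(3k+1)^2}{4\pi^2(k-1)}>\kappa_0 .$$

**Lemma 7.** *Let $\kappa\ge\kappa_0$. There is $\varepsilon_0>0$ such that, for $e\in\mathcal C'-u$,*

$$[e]_0\lesssim\|e\|_G+W^{2\gamma-k/2-\varepsilon_0},\qquad [e]_\partial\lesssim W^\gamma(\|e\|_G+Y). \tag{11}$$

**Proof.** Apply Lemma 3 to $e$ and to its first derivatives, in one variable after another, with $A=C\ell^2W^k$. Then square and sum over the cells of $X_j$. Each node is used by $\lesssim1$ cells and has weight at least $c\mu^d$. For $0\le\tau<\pi^2\kappa/2$ we obtain

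$$[e]_j\lesssim W^{j\tau^2/(\pi^2\kappa)}\big(\|e\|_G+\mu^{j/2}W^{k-\tau}\big). \tag{12}$$

For $j=0$, take $\tau=3k/2-2\gamma+\varepsilon_0$. This is allowed for small $\varepsilon_0$, because $\gamma\le k/4$ gives

$$\frac{\pi^2\kappa}2-\Big(\frac{3k}2-2\gamma\Big)=\frac{k^2-5k\gamma+5\gamma^2}{2\gamma}>0 .$$

For $j\ge1$, take $\tau_j=\big(k-\gamma-(j-1)(k-1)/2\big)^+$. This is allowed because $\gamma<k/3$, and it gives $\mu^{j/2}W^{k-\tau_j}\lesssim Y$. Since $k\ge3$, we have $\tau_2\le2\tau_1/3$, $\tau_3\le\tau_1/3$, and $\tau_j=0$ for $j\ge4$. Hence $j\tau_j^2\le\tau_1^2=\pi^2\kappa\gamma$, and (12) gives the second inequality. ∎

We now show that a minimizer must produce a large quadrature error.

**Lemma 8.** *Let $\gamma'=\min(\gamma,k/3)$ and $e=\underline u-u$. Then*

$$\mu W^{2\gamma'}\lesssim E(u)-E(\underline u),\qquad \|e\|_G^2+E(u)-E(\underline u)\le C|\mathcal R(e)|. \tag{13}$$

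**Proof.** On the boundary, $P\cdot\mathbf n=(a\mathbf n\cdot\mathbf n)\,\partial_{\mathbf n}u$. By (H), this is not identically zero on some face. We treat the face $x_1=0$; the others are handled in the same way. Put

$$\psi=P_1\,(1-x_1)\prod_{i\ge2}x_i(1-x_i).$$

This function vanishes on all other faces, and

$$\int_\Omega\operatorname{div}(\psi P)=-\int_{x_1=0}\psi P_1=-c_0<0 .$$

Take $\chi$ from Lemma 4 with exponent $\gamma'$. Let $t=\mu W^{2\gamma'-\varepsilon}$ and $w=t\psi(1-\chi(x_1))$. Then $w=0$ on $\partial\Omega$. Moreover $t\lesssim W^{-\varepsilon}$, because $2k/3\le k-1$. By (3),

$$Q\big(\operatorname{div}(wP)\big)=t(-c_0+o(1)),\qquad \|w\|_G^2\lesssim t^2\big(1+\mu^{-1}W^{-2\gamma'}\big)\lesssim tW^{-\varepsilon}.$$

Thus (6) gives $E(u+w)\le E(u)-c_0t/2$.

Replace $u+w$ by the element of $\mathcal C$ given by Lemma 4. This changes $E$ negligibly, since $1/\eta$ and $\|w\|_G$ are bounded by powers of $W$. That element pays no parameter penalty. Hence $E(\underline u)\le\min J\le E(u)-c_0t/4$. As $\varepsilon$ is arbitrary, the first inequality follows.

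Next, $|Q_\partial(eP\cdot\mathbf n)|\le\frac14\|e\|_G^2+C\eta$, so (6) gives

$$\tfrac14\|e\|_G^2+E(u)-E(\underline u)\le|\mathcal R(e)|+C\eta .$$

Since $\eta\le\mu$, the first inequality allows us to absorb $C\eta$. ∎

**Theorem 9.** *Fix $d,q\ge1$, $k\ge3$ and $B>0$, and assume (2) and (H). For each $W$, let $\underline u$ be the realization of any global minimizer of (5). As $W\to\infty$, the following statements hold.*

*(a) The error $\|\underline u-u\|_{H^1}$ tends to $0$ if $\kappa>\kappa_*$, and to $\infty$ if $\kappa<\kappa_*$.*

*(b) Let $\kappa\ge\kappa_0$. Suppose that $\gamma>1/2$ or $\gamma\le k/(2q+1)$; one of these always holds when $q\le k-1$. Then*

$$\|\underline u-u\|_{H^1}=\mu^{1/2}W^{2\gamma+o(1)}=W^{2\gamma-(k-1)/2+o(1)}, \tag{14}$$

$$E(u)-E(\underline u)=\mu W^{2\gamma+o(1)},\qquad \|\underline u-u\|_G+\|\underline u-u\|_{L^2}\lesssim\mu^{1/2}W^\gamma. \tag{15}$$

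*(c) Let $\kappa_0\le\kappa<\kappa_*$, with $q$ arbitrary. Although the $H^1$ error tends to infinity, $\underline u-u$ tends to zero in $L^2(\Omega)$, in $H^1_{\rm loc}(\Omega)$ and in $\|\cdot\|_G$. Moreover $\min J$ tends to the exact energy of $u$.*

**Proof.** Write $e=\underline u-u$. Suppose first that $\kappa\ge\kappa_0$. Then $\gamma'=\gamma$, and Lemma 8 gives

$$\|e\|_G^2+Y^2\lesssim|\mathcal R(e)|. \tag{16}$$

Inserting the first inequality of (11) into (8), we find

$$|\mathcal R(e)|\lesssim\mu^{1/2}[e]_\partial+W^{1/2-\gamma}\,Y\|e\|_G+\big(W^{-\varepsilon_0}+W^{-2\gamma}\big)Y^2. \tag{17}$$

*Proof of (b).* If $\gamma>1/2$, the last two terms of (17) can be absorbed by means of (16). If $\gamma\le k/(2q+1)$, then (10) gives $\pi^2\kappa/q\ge2(k-\gamma)$. The last term of (9) is then at most $W^{2\gamma-k}\lesssim Y^2/W$, and it can be absorbed too. In both cases, using (11) for the final step,

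$$\|e\|_G^2+Y^2\lesssim|\mathcal R(e)|\lesssim\mu^{1/2}[e]_\partial\lesssim Y(\|e\|_G+Y).$$

It follows that $\|e\|_G\lesssim Y$, and that every term of this chain equals $Y^2W^{o(1)}$. In particular

$$[e]_\partial=\mu^{1/2}W^{2\gamma+o(1)} .$$

By (11), $[e]_0$ is smaller, so (7) gives (14). The energy gap in (15) follows from (13). Comparing $e$ on each cell with its value at a node gives $\|e\|_{L^2}\le C\|e\|_G+C\mu[e]\lesssim Y$.

*Proof of (c).* Here $1/2\le(k-1)/4<\gamma\le k/4$, so (b) applies. The exponent of $W$ in the last expression of (14) is positive, while $Y\to0$. By (11), $[e]_0\to0$, which gives the local convergence. Finally, $E(\underline u)\le\min J\le E(u)$ by the proof of Lemma 8, and $E(u)$ is a convergent quadrature of the exact energy.

*Proof of (a).* Let $\kappa>\kappa_*$, so that $\gamma<(k-1)/4$. If $\gamma>1/2$, convergence follows from (14). If $\gamma\le1/2$, then (11), (16) and (17) give $\|e\|_G\lesssim(W\mu)^{1/2}$, and therefore

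$$[e]\lesssim W^\gamma(W\mu)^{1/2}=W^{\gamma+1-k/2+o(1)} .$$

This tends to zero, because $\gamma+1-k/2<(3-k)/4\le0$.

The range $\kappa_0\le\kappa<\kappa_*$ was treated in (c). For $\kappa<\kappa_0$ we have $\gamma'>k/4$. By (13) and (8),

$$\mu W^{2\gamma'}\lesssim(W\mu)^{1/2}[e]+\mu .$$

With (7), this gives $\|e\|_{H^1}\ge W^{2\gamma'-k/2-o(1)}\to\infty$. ∎

**Remark 10.** The squared norm used in [1] is equivalent to $\|e\|_{H^1}^2+\eta^{-1}\|e\|_{L^2(\partial\Omega)}^2$. Comparison with the boundary nodes gives

$$\|e\|_{L^2(\partial\Omega)}^2\le CQ_\partial(e^2)+C\mu[e]_\partial^2 .$$

So for $\eta=\mu$, statement (a) and formula (14) also hold in that norm. The approximation error is negligible, by Lemma 4 with $t=0$. Under the hypotheses of (b), the best factor in (1) is therefore $C_W=W^{4\gamma+o(1)}$. Its exponent is positive and tends to zero as $\kappa\to\infty$.

**Remark 11.** Minimality was used only in Lemmas 5 and 8, and both tolerate an excess loss $\mu$. Theorem 9 therefore holds for all networks with $J(\theta)\le\min J+\mu$.

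**Remark 12.** For three hidden layers, $\kappa_*=25/(2\pi^2)\approx1.27$ and $\kappa_0=27/(4\pi^2)\approx0.68$. The theorem does not decide convergence at $\kappa=\kappa_*$. It does not treat $k\le2$, nonanalytic solutions or the Min-Max scheme of [1], and it does not assert that a training algorithm reaches a minimizer.

We close with a comment on the boundary condition. The perturbation $w$ in Lemma 8 vanishes on $\partial\Omega$, which explains why the threshold does not depend on $p$. The network respects the prescribed boundary values and then moves away from them before the first Gauss point. Only the density of the nodes enters the exponent in Lemma 3, so raising the order $q$ at fixed $n$ does not move the threshold either.

## Data availability

This work involves no data.

## Annex A

Let $\Sigma=\{|\operatorname{Im}z|\le\pi/2\}$ and $\Gamma(z)=-\log|\tanh(z/2)|$. For real $\sigma$, the Green function of the strip with pole $\sigma$ is $\Gamma(z-\sigma)$.

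**A potential.** Consider

$$w_\sigma(z)=\frac2\pi\operatorname{Re}\arcsin e^{z-\sigma}.$$

This function extends to a bounded continuous function on $\Sigma$. It vanishes on $\partial\Sigma$, equals one on $[\sigma,\infty)$, and is harmonic elsewhere. Computing the jump of its normal derivative shows that $-\Delta w_\sigma/(2\pi)$ is the measure with density

$$\frac2{\pi^2}\big(1-e^{-2(x-\sigma)}\big)^{-1/2}\quad\text{on }(\sigma,\infty).$$

A bounded harmonic function in the strip with zero boundary values vanishes. So $w_\sigma$ is the Green potential of this density.

Let $\nu=(\kappa+o(1))\ell$, fix $\alpha\in(0,\pi/2]$, and put $x_\alpha=-\log\cos\alpha\in(0,\infty]$. Define

$$U=\pi\nu\int_0^\alpha w_{-\log\cos\phi}\,d\phi .$$

Integrating the densities gives $U=\Gamma*\lambda$, where $\lambda$ is supported on $[0,\infty)$ and

$$\lambda(x)=\frac{2\nu}\pi\arcsin\min\Big(1,\frac{\sin\alpha}{\sqrt{1-e^{-2x}}}\Big).$$

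Thus $0\le\lambda\le\nu$, and $\lambda=\nu$ on $(0,x_\alpha)$. Each $w_\sigma$ is nondecreasing on the real line, and $w_{-\log\cos\phi}(0)=1-2\phi/\pi$. Hence

$$\pi\nu\alpha-\nu\alpha^2=U(0)\le U(x)\le\pi\nu\alpha\quad(x\ge0),\qquad U(x)=\pi\nu\alpha\quad(x\ge x_\alpha). \tag{A.1}$$

Also, for $|h|\le C/\nu$,

$$|U(x+h)-U(x)|\le\nu\|\Gamma(\cdot+h)-\Gamma\|_{L^1(\mathbb R)}=O(\log\nu). \tag{A.2}$$

**A Blaschke product.** Call a set $N\subset(0,\infty)$ *admissible* if it consists of exactly $q$ points in each interval $(jq/\nu,(j+1)q/\nu)$, $j\ge0$, and these points are at distance at least $2c_1/\nu$ from one another and from $0$. Here $c_1>0$ is fixed.

Let $L(x)=\int_0^x\lambda$. Form $Z\subset N$ by selecting

$$\lfloor L((j+1)q/\nu)\rfloor-\lfloor L(jq/\nu)\rfloor$$

points from the $j$th interval. This is possible because $\lambda\le\nu$. In an interval contained in $(0,x_\alpha)$, all $q$ points are selected. The counting function of $Z$ differs from $L$ by at most $q+1$.

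On the real line put $\Gamma_\nu=\min(\Gamma,\Gamma(c_1/\nu))$. Its total variation is $O(\log\nu)$, and $\int(\Gamma-\Gamma_\nu)=O(1/\nu)$. Integration by parts gives

$$\sum_{\zeta\in Z}\Gamma_\nu(x-\zeta)=U(x)+O(\log\nu).$$

The truncation affects at most one term. The terms with $|x-\zeta|>\ell$ contribute $O(\nu e^{-\ell})$.

For a finite set $Z'\subset Z$, define

$$b(z)=\prod_{\zeta\in Z'}\tanh\frac{\zeta-z}2 .$$

Then $|b|\le1$ on $\Sigma$ and $|b|=1$ on $\partial\Sigma$. The preceding estimate gives, for $\zeta\in Z'$ and real $x$,

$$|b'(\zeta)|\ge\nu^{-C}e^{-U(\zeta)},\qquad |b(x)|\ge\nu^{-C}e^{-U(x)}\ \text{ if }\operatorname{dist}(x,Z)\ge c_1/\nu. \tag{A.3}$$

If $Z'$ contains $Z\cap[x-\ell,x+\ell]$, it also gives

$$|b(x)|+\Big|\frac{b(x)}{x-\zeta}\Big|\le\nu^Ce^{-U(x)}\qquad(\zeta\in Z'). \tag{A.4}$$

**Proof of Lemma 3.** We may assume that $\tau>0$, that $s$ is not a node and, by symmetry, that $s\le1/2$. Take $\nu=n/\Lambda'$ and $\alpha=\tau/(\pi\kappa)<\pi/2$. The nodes, multiplied by $\Lambda'$ and continued periodically, form an admissible set. Put $x=\Lambda's$ and $Z'=Z\cap[x-\ell,x+\ell]$. Integrate

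$$\frac{f(z/\Lambda')\,e^{-(z-x)^2}}{b(z)\,(z-x)}$$

around the rectangle $|\operatorname{Re}z-x|\le\ell+1$, $|\operatorname{Im}z|\le\pi/2$.

On the horizontal sides $|b|=1$. On the vertical sides $|b|\ge e^{-C\nu}$, because $|\tanh(z/2)|\ge\tanh(|\operatorname{Re}z|/2)$ in $\Sigma$, while the Gaussian factor is $O(e^{-\ell^2})$. The integral is therefore $O(A)$. The residue theorem, together with (A.1), (A.3) and (A.4), gives

$$|f(s)|\lesssim e^{-U(x)}\Big(A+e^{\pi\nu\alpha}\max_{\zeta\in Z'}|f(\zeta/\Lambda')|\Big)\lesssim e^{\pi\nu\alpha-U(x)}M(s),$$

since $e^{\pi\nu\alpha}=W^{\tau+o(1)}$. By (A.1), the last exponential is at most $e^{\nu\alpha^2}=W^{\tau^2/(\pi^2\kappa)+o(1)}$. It equals one when $s\ge\rho$, because then $x\ge\ell^2\ge x_\alpha$. ∎

## Annex B

**Proof of Lemma 4.**

*Step 1: a steep coordinate.* Let $m=W-\lceil W^{3/4}\rceil$. Define

$$y_1(s)=Bs,\qquad y_{j+1}=Bm\tanh y_j,\qquad y=y_k .$$

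With $m$ identical neurons in each of the first $k-1$ layers, and weights equal to $B$, the function $y(x_1)$ is available as a preactivation in layer $k$. The function $y(1-x_1)$ is also available, using weight $-B$ and bias $B$ in the first layer. The same is true for the other coordinates.

Put $\Lambda_-=B^km^{k-1}\sim\Lambda$. On $[0,1]$ we have $0\le y\le BW$ and $0<y'\le\Lambda$. Moreover

$$y(s)=\Lambda_-s+O(\ell^3/W^2)\qquad\text{for }0\le\Lambda_-s\le3\ell .$$

Take $\nu=n/\Lambda_-$ and continue the nodes periodically. Map each node $s\le3\ell/\Lambda_-$ to $y(s)$, and every other node to $\Lambda_-s$. The resulting set $N$ is admissible, because Gauss nodes are interior to their subintervals and the perturbation is $o(1/\nu)$.

*Step 2: the layer.* Use the construction of Annex A with

$$\alpha=\min\Big(\frac{k-\gamma}{\pi\kappa},\frac\pi2\Big),\qquad Z'=Z\cap[0,2\ell],\qquad D=e^{U(0)} .$$

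We claim that

$$D\lesssim W^{k-2\gamma},\qquad D|b|\lesssim W^{-\gamma}\ \text{ on }N\cap[0,\ell]. \tag{B.1}$$

If $\alpha<\pi/2$, then $\pi\nu\alpha=(k-\gamma+o(1))\ell$, and the hypothesis on $\gamma$ gives $\nu\alpha^2\ge(\gamma-o(1))\ell$. The bound on $D$ follows from (A.1). A point of $N\cap[0,\ell]$ is either a zero of $b$ or at least $x_\alpha-q/\nu$. In the latter case the second bound follows from (A.1), (A.2) and (A.4).

If $\alpha=\pi/2$, all these points are zeros of $b$, and

$$U(0)/\ell\to\pi^2\kappa/4\le(k-\gamma)/2\le k-2\gamma .$$

This proves (B.1).

By (A.1)–(A.4), we have $D|b|\le\nu^C$ on $[0,\ell]$ and $Db\ge\nu^{-C}$ on $[0,c_1/\nu]$. Also $b\ge0$ on $[0,2c_1/\nu]$. To prevent cancellation when integrating $b$, let $T_M$ be the Chebyshev polynomial of degree $M=\lceil\nu^{3/4}\rceil$, and put

$$\Pi(z)=T_M\big(1+\tanh(c_1/\nu)-\tanh(z/2)\big),\qquad f(z)=D\,b(z)\,\Pi(z)\,e^{-z^2}.$$

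The multiplier satisfies $|\Pi|\le C^M\lesssim1$ on $\Sigma$ and $|\Pi|\le1$ on $[2c_1/\nu,\infty)$. It is at least $1$ on $[0,2c_1/\nu]$, and at least $\frac12e^{c\nu^{1/4}}$ on $[0,c_1/\nu]$. Consequently

$$I:=\int_0^\infty f\ge\nu^{-C}e^{c\nu^{1/4}}-\nu^C\ge1 .$$

Integrating along horizontal lines, define

$$H(z)=\frac1I\int_z^\infty f,\qquad \chi(s)=H(y(s)).$$

Then $\chi(0)=1$. At the $O(\ell^2)$ nodes with $y\le\ell$, we have $|\chi|\lesssim1$ and, by (B.1), $|\chi'|\lesssim\Lambda W^{-\gamma}$. At all other nodes the Gaussian factor makes both quantities negligible. This proves (3).

*Step 3: sums of neurons in one variable.* Interpolate at $\lceil\ell^2\rceil$ Chebyshev points $s_i\in[-1,1]$. If $\Phi$ is holomorphic and bounded by $W^C$ in a fixed neighbourhood of $[-1,1]$, the interpolation error and its derivative are negligible. The Lagrange basis polynomials and their derivatives are $\lesssim1$ on $[-1,1]$. In particular, there are coefficients independent of $\Phi$ such that

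$$\Phi'(0)=\sum_i\beta_i\Phi(s_i)+\text{a negligible term},\qquad\sum_i|\beta_i|\lesssim1. \tag{B.2}$$

Let $F$ be holomorphic near $\Sigma$ and real on $\mathbb R$, with $|F(z)|\le A(1+|z|)$ on $\Sigma$ and $A\le W^C$. Integrating $F(\zeta)/\sinh^2(\zeta-z)$ over $\partial\Sigma$ gives, for real $z$,

$$F'(z)=\frac1\pi\int_{\mathbb R}\operatorname{Im}F(\sigma+i\pi/2)\,\tanh'(z-\sigma)\,d\sigma .$$

Let $1\le R\le W$. Truncate this integral at $|\sigma|=\lceil R+\ell^2\rceil$. On each unit interval, replace $\sigma\mapsto\tanh'(z-\sigma)$ by its interpolant, and then integrate in $z$ from $0$. Up to a negligible error in $C^1[-R,R]$, we obtain

$$F(z)=\alpha_0+\sum_j\alpha_j\tanh(z-\sigma_j),\qquad|\sigma_j|\lesssim R,\qquad\sum_{j\ge0}|\alpha_j|\lesssim AR^2, \tag{B.3}$$

with $\lesssim R$ terms. Suppose that, in addition, $|F(z)|\le Ae^{-\operatorname{Re}z}$ for $z\in\Sigma$ with $\operatorname{Re}z\ge0$. Then the discarded right tail is negligible for every real $z$, and (B.3) holds on $[-R,W^2]$.

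*Step 4: smooth functions.* For the moment we allow large parameters after the first layer. Apply (B.2) to $\Phi(s)=B^{-1}\tanh(sBx_i)$ and to its $x_i$-derivative, for $|x_i|\le2$. This expresses $x_i$, with negligible $C^1$ error, as a combination of $\lesssim1$ first-layer neurons whose parameters are bounded by $B$. Repeating the construction carries the coordinates through every later layer.

Extend a fixed function of $C^\infty(\overline\Omega)$ to a smooth periodic function. Its Fourier sum of degree $W^\delta$, with $\delta=1/(4d+12)$, has negligible $C^1$ error. Apply (B.3) to each sine and cosine, with $R=CW^\delta$. For any $2\le j\le k$, the function is then an affine combination of neurons of layer $j$, up to a negligible $C^1$ error. The number of neurons, their parameters and the sum of the absolute values of the coefficients are all $O(W^{1/4})$.

We use this to produce $\psi$ from layer $k-1$ and $\varphi+t\psi$ from layer $k$. Note that $t\le1$, since $2\gamma\le k-1$.

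*Step 5: the product.* Put $F(z)=-\int_z^\infty H$. It satisfies both growth conditions of Step 3 with $A\lesssim D$, and

$$\psi(x)\chi(x_1)=\frac{d}{ds}F\big(y(x_1)+s\psi(x)\big)\Big|_{s=0}.$$

Apply (B.2) to this identity and to its gradient in $x$. Then apply (B.3) with $R=1+\|\psi\|_\infty$, and replace $\psi$ by its approximation $\tilde\psi$ from layer $k-1$. All coefficients and derivatives involved are bounded by powers of $W$, so the errors remain negligible in $C^1$.

Thus $t\psi\chi$ is approximated by an affine combination of $\lesssim1$ neurons of layer $k$, of the form

$$\tanh\big(y(x_1)+s_i\tilde\psi(x)-\sigma_j\big).$$

By (B.1), the sum of the absolute values of the coefficients is

$$\lesssim tD\lesssim\mu W^{k-\varepsilon}\lesssim W^{1-\varepsilon}.$$

*Step 6: the bound on the parameters.* In layers $1,\dots,k-1$, replace each neuron introduced in Step 4 by $O(W^{1/4})$ copies, and divide its outgoing weights equally among them. Produce large biases from $O(W^{1/4})$ neurons of constant output $\tanh B$ in the preceding layer. All parameters of the hidden layers are now bounded by $B$. Besides the $m$ neurons of Step 1, this uses $O(W^{1/2})\le W-m$ neurons in each of these layers.

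In layer $k$, replace a neuron with output weight $\beta$ by $\lceil|\beta|/B\rceil$ copies that share this weight, and produce the output bias from constant neurons. This uses at most $O(W^{1/4})+W^{1-\varepsilon+o(1)}\le W$ neurons. Setting all unused parameters to zero gives the required element of $\mathcal C$. ∎
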